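# Exact Cluster Thresholds for Determinantal Client Scheduling in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Determinantal Client Scheduling (ADCS) selects $m$ clients per round by MAP inference over a determinantal point process. Xu et al. (2026) bound its gradient bias when the client gradients form $K\ge m$ clusters. Their theorem requires exact MAP inference, which is NP-hard, and a cluster radius that can be exponentially small in $m$. We prove a stronger bound for both exact MAP and the greedy rule that ADCS implements, and for every $m$. When $K\ge 2m$ and the cluster weights are comparable, the admissible radius is a constant and the admissible coherence grows from order $1/m$ to order $1/\sqrt m$. For the greedy rule, our radius threshold is exact for every profile of quality scores, whenever the cluster centers are orthogonal or $m\ge K$. We then show that, if suitable cluster structure persists during training, ADCS converges on non-convex losses with no error floor.

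## 1 Introduction

In federated learning (FL), a server trains a model on data held by many clients and contacts only some of them in each round (McMahan et al., 2017). Clients with similar data return similar gradients, so a good schedule spreads its budget over different kinds of clients. Xu et al. (2026) proposed ADCS for this purpose. It scales each normalized gradient by a quality weight and looks for the $m$ vectors of largest volume.

Their Theorem 1 shows that, for sufficiently tight clusters, the maximum-volume set contains clients from $m$ distinct clusters. This gives a bound $\varepsilon$ on the gradient bias. Their Theorem 2 turns it into a convergence bound with an error floor of $5\varepsilon^2$.

This guarantee has four limitations. It does not cover greedy inference, which is what the algorithm runs. It requires $m\le K$, whereas the accompanying experiments schedule 18 clients from 10 groups. Its radius is exponentially small in $m$ as soon as one cluster has twice the weight of the others. Finally, its floor does not vanish with more training.

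Our contributions are as follows.

- We show that greedy and exact MAP both meet $\min(m,K)$ clusters under a weaker assumption, and we sharpen the bias bound (Theorem 1 and Corollary 1). The gain in radius can be exponential in $m$.
- We construct matching instances (Theorem 2). For greedy MAP, the threshold is exact if the centers are orthogonal or $m\ge K$. For exact MAP with orthogonal centers and $m\le K$, it is sharp within a factor of two whenever the threshold angle is at most $\pi/16$.
- We remove the error floor and the bounded-gradient assumption under persistent cluster structure (Theorem 3). This holds for arbitrary scores when $m\ge K$. When $m<K$, it holds for gradient-norm scores under a separate cluster condition.

## 2 Related Work

**Client scheduling in FL.** Diversity has been pursued through submodular maximization (Balakrishnan et al., 2022) and clustered sampling (Fraboni et al., 2021). To our knowledge, Xu et al. (2026) give the only bias bound for ADCS. We use their cluster model, their observation that a repeated cluster makes the volume small, and their decomposition of the bias.

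Biased schedules typically have an error floor (Cho et al., 2022) and can be analyzed through a reweighted objective (Rodio et al., 2023). It is also known that a small *relative* gradient error causes no floor (Ajalloeian and Stich, 2020). Our convergence proof uses both ideas. The new step is to derive the required descent property from the cluster geometry.

**Greedy volume maximization.** Greedy MAP (Chen et al., 2018) selects the same columns as pivoted QR and the successive projection algorithm. Using pivoted QR to find one point in each of several nearly orthogonal clusters goes back to Zha et al. (2001). Damle et al. (2017, Lemma 3) prove this property for spectral embeddings with $m=K$ and cone angles exponentially small in $K$.

Gillis and Vavasis (2014) treat $m=K$ in a broader model that also allows mixtures of centers. For unit centers with smallest singular value $\sigma_{\min}$, they tolerate noise of order $\sigma_{\min}^3/\sqrt K$. Barbarino and Gillis (2024) show that the associated error bound is tight. The order $K^{-1/2}$ was therefore known to suffice for greedy selection with $m=K$, orthogonal centers and equal weights. We obtain the exact threshold, allow arbitrary $m$ and weights, and also cover exact MAP.

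## 3 Preliminaries

### 3.1 FL System

The server minimizes $f=\frac1N\sum_{i=1}^N f_i$ over $\mathbb R^d$. In round $t$ it selects a set $S^{(t)}$ of $m$ clients. Each selected client starts from $w^{(t)}$ and takes $E$ SGD steps of size $\eta_c$, with stochastic gradients $g_i^{(t,e)}$. The server then sets

$$w^{(t+1)}=w^{(t)}-\frac{\eta}{mE}\sum_{i\in S^{(t)}}\sum_{e=0}^{E-1}g_i^{(t,e)} .$$

### 3.2 Determinantal Scheduling

Every $R$ rounds, ADCS collects nonzero gradients $g_i$ and quality scores $q_i$. For a trade-off parameter $\theta\in[0,1)$, let

$$\phi_i=g_i/\|g_i\|,\qquad \omega_i=e^{\theta q_i/(1-\theta)},\qquad v_i=\sqrt{\omega_i}\,\phi_i .$$

The kernel is the Gram matrix of the $v_i$. Its principal minor on $S$ is the squared volume $\operatorname{vol}(v_S)^2$ (Kulesza and Taskar, 2012). Write $V_A=\operatorname{span}\{v_i:i\in A\}$, and call $\operatorname{dist}(v_i,V_A)^2$ the *gain* of $i$ over $A$. Adding $i$ to $A$ multiplies the minor by this gain.

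*Exact MAP* maximizes $\operatorname{vol}(v_S)$ over $|S|=m$. *Greedy MAP* starts from the empty set and adds a client of largest gain $m$ times. Our guarantees hold under any tie-breaking.

### 3.3 Cluster Model

The clients are partitioned into $K$ nonempty clusters, and $z_i$ is the cluster of client $i$. A set $S$ *meets* the clusters in $z(S)=\{z_i:i\in S\}$. Cluster $k$ has size $n_k$, a nonzero center $c_k$, and direction $u_k=c_k/\|c_k\|$. Let

$$r_k=\max_{z_i=k}\|g_i-c_k\|,\qquad r=\max_k r_k,\qquad \kappa=\min_k\|c_k\|,\qquad \bar\omega_k=\max_{z_i=k}\omega_i .$$

We order the clusters so that $\bar\omega_1\ge\dots\ge\bar\omega_K$.

An instance has *coherence* $\mu$ if $|\langle u_k,u_{k'}\rangle|\le\mu$ for $k\ne k'$. It has *angular radius* $\alpha$ if each $g_i$ makes an angle of at most $\alpha$ with $u_{z_i}$. If $r<\kappa$, one may take $\sin\alpha=r/\kappa$. We put $\ell=\min(m,K)$ and assume $\ell\ge2$. When $m>K$, statements about exact MAP assume that the maximum volume is positive.

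In this notation, Xu et al. (2026) assume $m\le K$, $\lambda:=1-(m-1)\mu>0$, and, with $\delta=r/\kappa$,

$$\rho:=\sqrt\lambda-2\delta\sqrt m>0,\qquad 16\delta^2<\rho^{2m}\prod_{k=1}^m\frac{\bar\omega_k}{\bar\omega_1}. \tag{1}$$

Let $\bar g_S$ and $\bar g_N$ be the averages of the selected gradients and of all gradients. Their conclusion for exact MAP is

$$\|\bar g_S-\bar g_N\|\le\Big\|\sum_{k}\Big(\frac{\mathbf 1\{k\in z(S)\}}m-\frac{n_k}N\Big)c_k\Big\|+2r. \tag{2}$$

## 4 FL Convergence under ADCS

We first bound the bias in one round, then show that our condition is sharp, and finally analyze the whole training run.

### 4.1 Gradient Approximation Bias

Let $H=1$ for greedy MAP and $H=m-\ell+1$ for exact MAP. Thus $H=1$ for both rules when $m\le K$. Define

$$\tau=\sqrt{\bar\omega_1}\sin2\alpha,\qquad \gamma_k=\arcsin\min\Big\{1,\frac{H\tau}{\sqrt{\bar\omega_k}}\Big\},\qquad s_k=\begin{cases}\sin\alpha,&k<\ell,\\ \sin\min\{\alpha+\gamma_k,\pi/2\},&k\ge\ell.\end{cases}$$

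Here $\tau^2$ bounds the gain of a client whose cluster is already met. The best client of cluster $k$ has gain above $H^2\tau^2$ if its angle to the current span exceeds $\gamma_k$.

**Assumption 1 (Cluster geometry).** We have $\alpha\le\pi/4$, and either

$$\sum_{k=1}^J s_k^2<(J-\ell+1)-\mu\sqrt{(J-1)(\ell-1)(J-\ell+1)}\quad\text{for some }J\in\{\ell,\dots,K\}, \tag{3}$$

or $(\ell-1)\mu<1$ and

$$\sum_{k=1}^{\ell}s_k^2+\frac{\mu}{1-(\ell-1)\mu}\Big(\sum_{k=1}^{\ell}s_k\Big)^2<1+\mu. \tag{4}$$

For $a\in\mathbb R^K$, define

$$B(a)=\Big\|\sum_k\Big(\frac{a_k}m-\frac{n_k}N\Big)c_k\Big\|+\sum_k\Big(\frac{a_k}m+\frac{n_k-2a_k}N\Big)r_k .$$

**Theorem 1 (Coverage and bias).** *Under Assumption 1, the set $S$ returned by greedy or exact MAP meets exactly $\ell$ clusters. If $m\le K$, then*

$$\|\bar g_S-\bar g_N\|\le B(\mathbf 1_{z(S)})\le\Big\|\sum_{k}\Big(\frac{\mathbf 1\{k\in z(S)\}}m-\frac{n_k}N\Big)c_k\Big\|+2r\Big(1-\frac mN\Big). \tag{5}$$

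*If $m>K$, then $\|\bar g_S-\bar g_N\|\le\max_k B(\mathbf 1+(m-K)e_k)$, where $e_k$ is the $k$th coordinate vector.*

*Proof.* We compare single gains, which avoids the $m$th power in (1). If no unmet cluster offered a large gain, then too many centers would lie close to a subspace of dimension $\ell-1$. Appendix A gives the full argument. ∎

**Corollary 1.** *Let $m\le K$ and $\mu_J=\sqrt{\frac{J-m+1}{(m-1)(J-1)}}$. The conclusions of Theorem 1 hold if, for some $J\in\{m,\dots,K\}$,*

$$\sin^2\alpha<\frac{1-\mu/\mu_J}{\frac{m-1}{J-m+1}+9\,\bar\omega_1/\bar\omega_J}. \tag{6}$$

*Condition (1) implies (6) with $J=m$ and $\sin\alpha=r/\kappa$.*

The proof is in Appendix B. Theorem 1 therefore contains the earlier theorem. Table 1 compares the radii allowed by (1) and (6).

**Table 1: Admissible $r/\kappa$.**

| Clusters | Coherence | Cluster weights | Xu et al. (2026) | Corollary 1 |
|---|---|---|---|---|
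| $K=m$ | $0$ | equal | $O(m^{-3/2}\log m)$ | $\Theta(m^{-1/2})$ |
| $K\ge2m$ | $0$ | equal | $O(m^{-3/2}\log m)$ | $\Theta(1)$ |
| $K\ge2m$ | $0$ | $2,1,\dots,1$ | below $2^{-m/2}$ | $\Theta(1)$ |
| $K\ge2m$ | $1/(2m-2)$ | equal | below $2^{-m/2}$ | $\Theta(1)$ |
| $K\ge2m\ge12$ | $1/(2\sqrt m)$ | equal | none | $\Theta(1)$ |

The value $\mu_K$ is the bound of Welch (1974) for $K$ lines in $\mathbb R^{m-1}$. Centers attaining it make every $m$-set degenerate even at zero radius, so this coherence limit cannot be raised in general.

For $J=K$, the proof also allows the right side of (3) to be replaced by the sum of the $K-\ell+1$ smallest eigenvalues of the Gram matrix of the $u_k$. With $m=K$ and equal weights, $\sin\alpha<\sigma_{\min}/\sqrt{K+8}$ then suffices.

### 4.2 Sharpness of the Threshold

Fix $m$, $K$, $\mu$ and $\bar\omega_1\ge\dots\ge\bar\omega_K>0$. Let $\alpha_\star$ be the supremum of the angles satisfying Assumption 1 with $H=1$. For $\mu=0$ and equal weights, it is the root in $(0,\pi/6)$ of

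$$(K-\ell+1)\cos^2 3\alpha=(\ell-1)\sin^2\alpha. \tag{7}$$

For example, $m=K=10$ gives $\sin\alpha_\star\approx0.245$, while (1) stops at about $0.030$. The value $0.245$ also applies to greedy MAP with $K=10$ and $m=18$.

**Theorem 2 (Matching instances).**

*(a) Suppose $\mu=0$, or $m\ge K$ and $\mu<1/(K-1)$. For all cluster weights, there is an instance with $r/\kappa=\sin\alpha_\star$ on which greedy MAP, with a suitable fixed tie-breaking order, meets fewer than $\ell$ clusters. If $m\le K$, there is also an instance of angular radius $\alpha_\star$ on which it violates the first inequality in (5).*

*(b) Suppose $\mu=0$, $m\le K$ and $\alpha_\star\le\pi/16$. There is an instance of angular radius $2\alpha_\star$ on which every exact MAP set meets fewer than $m$ clusters.*

*(c) Suppose $\mu=0$, the weights are equal, and $3\le m\le K$. There is an instance with $r/\kappa=\sqrt{(K-m+1)/(K-1)}\le3\sin\alpha_\star$ on which both rules violate even the weaker bound (2).*

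*(d) Suppose $\mu=0$, the weights are equal, $K=2$, and $m\ge4$ is even. Exact MAP can miss a cluster whenever $1/m<\sin\alpha<1$.*

The proof is in Appendix C. In the setting of (a), greedy MAP is guaranteed to meet $\ell$ clusters **if and only if** $\alpha<\alpha_\star$. Part (d) shows that the factor $H$ cannot be dropped. In that setting greedy MAP tolerates every $\alpha<\pi/8$, so it is more robust than exact MAP.

### 4.3 FL Convergence Bound

The bounds of Theorem 1 can serve as $\varepsilon$ in Theorem 2 of Xu et al. (2026), which extends their guarantee to greedy MAP. We now remove the floor itself. Fix the partition, let $F_k$ be the average loss of cluster $k$, and let $F=\frac1K\sum_kF_k$.

**Assumption 2 (Smoothness).** Each $f_i$ is $L$-smooth and bounded below.

**Assumption 3 (Stochastic gradients).** Given its past, each $g_i^{(t,e)}$ is unbiased at the current local iterate and has variance at most $\sigma^2$. Given the history up to the choice of $S^{(t)}$, the clients' local runs are independent.

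**Assumption 4 (Persistent clusters).** Kernels are built from the exact gradients $g_i=\nabla f_i(w^{(t)})$. Almost surely, in every round, the centers $c_k=\nabla F_k(w^{(t)})$ are nonzero, have coherence $\mu$, and satisfy $\|g_i-c_{z_i}\|\le\delta\|c_{z_i}\|$. In addition, one of the following holds.

- **(i)** $m\ge K$, $m\delta^2<\lambda=1-(m-1)\mu$, and Assumption 1 holds whenever the kernel is rebuilt. Either MAP rule and any $R$ may be used. Put $M=m$ and $\chi=(\lambda-\delta\sqrt{m\lambda})/2$.
- **(ii)** $m<K$, $R=1$, inference is greedy, $\omega_i\propto\|g_i\|^2$, $\mu\le1/(8K)$ and $\delta\le1/(8\sqrt K)$. Put $M=2K$ and $\chi=1/2$.

**Theorem 3 (No error floor).** *Suppose Assumptions 2–4 hold, $0<\eta\le\chi/(48KL)$, and $L\eta_c(E-1)\le\chi/(20\sqrt M)$. Let $X_t=\sum_k\|\nabla F_k(w^{(t)})\|^2$. Then for every $T\ge1$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E X_t\le\frac{KM}{\chi}\Bigg[\underbrace{\frac{4(F(w^{(0)})-\inf F)}{\eta T}}_{\text{optimization error}}+\underbrace{\frac{48ML^2\eta_c^2(E-1)\sigma^2}{\chi K}}_{\text{client drift}}+\underbrace{\frac{6L\eta\sigma^2}{mE}}_{\text{variance}}\Bigg]. \tag{8}$$

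*Moreover, $\|\nabla f(w^{(t)})\|^2\le2\max_k(n_k/N)^2X_t$ and $\max_i\|\nabla f_i(w^{(t)})\|^2\le4X_t$.*

The proof is in Appendix D. With $\eta=\Theta(T^{-1/2})$ and $\eta_c=O(T^{-1/4})$, the average squared gradient norm is $O(T^{-1/2})$, both for $f$ and for the worst client. If $\sigma=0$, constant step sizes give $O(1/T)$.

When $m=K$ and the centers are centroids, condition (1) along the trajectory implies case (i) with $\chi>\lambda/4$. Under that cluster condition, the earlier bound $5\varepsilon^2+O(T^{-1/2})$ thus becomes $O(T^{-1/2})$. The theorem also shows that persistent cluster structure is a strong hypothesis, since it forces the clients to share approximate stationary points.

For an example, take $d=K$, $f_i(w)=w_{z_i}^2/2$, $w^{(0)}=\mathbf 1$ and $\sigma=0$. With $m=K$ and unequal cluster sizes, Theorem 3 applies although $\varepsilon>0$. With $m<K$ and fixed scores, ADCS can select the same clusters forever, and $\nabla f$ does not vanish. Some restriction on the scores is therefore necessary in case (ii).

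## 5 Conclusion

We have determined the cluster radius at which greedy determinantal scheduling can first miss a cluster, for all quality scores, when the centers are orthogonal or $m\ge K$. Our sufficient condition also covers exact MAP and general coherence, and it leads to convergence without an error floor under persistent cluster structure. We have not determined the exact threshold for $m<K$ with $\mu>0$, or the exact constant for exact MAP.

## A Proof of Theorem 1

Put $n=\ell-1$. Call a set of clients *distinct* if it repeats no cluster. Two clients in one cluster make an angle of at most $2\alpha\le\pi/2$. Hence

$$\operatorname{dist}(v_i,V_A)\le\tau\quad\text{whenever }z_i\in z(A). \tag{9}$$

**Step 1: Incoherent vectors cannot all be close to a small subspace.** Let $U$ have $J\ge\ell$ unit columns with coherence $\mu$. Suppose its $k$th column is within distance $s_k$ of a subspace $V$ with $\dim V\le n$. We show that the inequality in (3) fails for this $J$, and that (4) fails if $J=\ell$.

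Let $P$ project onto $V$, and put $\Gamma=U^\top U$ and $p=J-n$. Let $\Pi$ be the orthogonal projector onto a $p$-dimensional subspace of $\ker(PU)$. Then

$$\operatorname{tr}(\Gamma\Pi)=\|U\Pi\|_F^2=\|(I-P)U\Pi\|_F^2\le\sum_{k\le J}s_k^2 .$$

As in the proof of the Welch bound, $\sum_{k\ne k'}\Pi_{kk'}^2=p-\sum_k\Pi_{kk}^2\le p-p^2/J=pn/J$. By Cauchy–Schwarz,

$$\operatorname{tr}(\Gamma\Pi)\ge p-\mu\sum_{k\ne k'}|\Pi_{kk'}|\ge p-\mu\sqrt{(J-1)np}.$$

So the inequality in (3) fails. The trace is also at least the sum of the $p$ smallest eigenvalues of $\Gamma$, which gives the spectral variant in Section 4.1.

Now let $J=\ell$ and $n\mu<1$. The matrix $\Gamma_\mu=(1+\mu)I-\mu\mathbf 1\mathbf 1^\top$ is positive definite, and

$$\Gamma_\mu^{-1}=\frac1{1+\mu}\Big(I+\frac{\mu}{1-n\mu}\mathbf 1\mathbf 1^\top\Big).$$

Thus (4) says that $s^\top\Gamma_\mu^{-1}s<1$, where $s=(s_1,\dots,s_\ell)$. Take $0\ne y\in\ker(PU)$, with entrywise absolute value $|y|$. Then

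$$0<|y|^\top\Gamma_\mu|y|\le y^\top\Gamma y=\|(I-P)Uy\|^2\le(s^\top|y|)^2\le(s^\top\Gamma_\mu^{-1}s)\,|y|^\top\Gamma_\mu|y| .$$

So (4) fails.

**Step 2: Some unmet cluster offers a large gain.** We claim that for every distinct set $A$ with $|A|\le n$,

$$\operatorname{dist}(v_i,V_A)>H\tau\quad\text{for some }i\text{ with }z_i\notin z(A). \tag{10}$$

Suppose not. In each unmet cluster $k$, a client of weight $\bar\omega_k$ then makes an angle of at most $\gamma_k$ with $V_A$. The triangle inequality for angles gives

$$\operatorname{dist}(u_k,V_A)\le\tilde s_k:=\sin\min\{\alpha+\gamma_k,\pi/2\}.$$

Each met cluster has $\operatorname{dist}(u_k,V_A)\le\sin\alpha$.

Enlarge $V_A$ to $V$ by adding the directions $u_k$ of any $n-|A|$ unmet clusters. Then $\dim V\le n$. These clusters and the met ones form a set of $n$ clusters whose directions are within $\sin\alpha$ of $V$. The $j$th smallest index outside this set is at most $n+j$. Since $\tilde s_k$ is nondecreasing in $k$, the corresponding direction is within $s_{n+j}$ of $V$. So for every $J\in\{\ell,\dots,K\}$, some $J$ directions satisfy the hypothesis of Step 1. This contradicts Assumption 1.

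By (9) and (10), each of the first $\ell$ greedy picks comes from a new cluster. This proves coverage for greedy MAP. It also shows that the maximum volume is positive when $m\le K$.

**Step 3: Exact MAP.** Suppose $S$ has positive volume and meets $\ell-e$ clusters, with $e\ge1$. Let $A\subseteq S$ contain one client from each of them. Put $D=S\setminus A$ and $b=|D|=H-1+e$.

Let $y_i$ be the projection of $v_i$ onto $V_A^\perp$. By (9), $\|y_i\|\le\tau$ for $i\in D$. Applying (10) $e$ times gives a set $Y$ of $e$ clients from clusters outside $z(S)$ with $\operatorname{vol}(y_Y)>(H\tau)^e$.

The span of $y_D$ has dimension $b$. It therefore contains a subspace $Z$ of dimension $b-e$ orthogonal to $y_Y$. Let $Z'$ be the orthogonal complement of $Z$ in that span. Laplace expansion along $Z\oplus Z'$ and Hadamard's inequality give

$$\operatorname{vol}(y_D)\le\sum_{I\subseteq D,\ |I|=b-e}\operatorname{vol}(P_Zy_I)\operatorname{vol}(P_{Z'}y_{D\setminus I})\le\binom be\tau^e\operatorname{vol}(P_Zy_{I_0}).$$

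Here $I_0$ maximizes $\operatorname{vol}(P_Zy_I)$, and the empty volume is 1. In particular $\operatorname{vol}(P_Zy_{I_0})>0$. Also, $\binom be=\prod_{j=1}^e\frac{H-1+j}{j}\le H^e$.

The set $S'=A\cup Y\cup I_0$ has size $m$. Since $Z\perp V_{A\cup Y}$,

$$\operatorname{vol}(v_{S'})\ge\operatorname{vol}(v_A)\operatorname{vol}(y_Y)\operatorname{vol}(P_Zy_{I_0})>\operatorname{vol}(v_A)\operatorname{vol}(y_D)=\operatorname{vol}(v_S).$$

Hence $S$ is not an exact MAP set.

**Step 4: The bias.** Let $a_k$ count the selected clients in cluster $k$, and let $\epsilon_i=g_i-c_{z_i}$. Then

$$\bar g_S-\bar g_N=\sum_k\Big(\frac{a_k}m-\frac{n_k}N\Big)c_k+\Big(\frac1m-\frac1N\Big)\sum_{i\in S}\epsilon_i-\frac1N\sum_{i\notin S}\epsilon_i .$$

So the bias is at most $B(a)$. The coefficients of the $r_k$ in $B(a)$ are nonnegative and sum to $2(1-m/N)$. If $m\le K$, coverage gives $a=\mathbf 1_{z(S)}$, which proves (5). If $m>K$, coverage places $a$ in the convex hull of the vectors $\mathbf 1+(m-K)e_k$, and $B$ is convex. ∎

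## B Proof of Corollary 1

Let $\delta=\sin\alpha$. Condition (6) gives $\delta<1/3$, so $\alpha<\pi/4$. For $m\le k\le J$,

$$s_k\le\sin\alpha+\sin\gamma_k\le3\delta\sqrt{\bar\omega_1/\bar\omega_J}.$$

The right side of (3) equals $(J-m+1)(1-\mu/\mu_J)$. Hence (6) implies (3).

Under (1), $\rho>0$ gives $(m-1)\delta^2<\lambda/4$. Since $\rho^{2m}\le\lambda$, we also have $16\delta^2<\lambda\bar\omega_m/\bar\omega_1$. Therefore $\delta^2(m-1+9\bar\omega_1/\bar\omega_m)<13\lambda/16<\lambda$. This is (6) with $J=m$. ∎

## C Proof of Theorem 2

We use the following theorem of Horn (1954). If $x\in\mathbb R^p$ is majorized by $y\in\mathbb R^p$, then there is an orthogonal matrix $O$ with $x_k=\sum_bO_{kb}^2y_b$ for all $k$.

Put $n=\ell-1$. Evaluate $\tau$, $\gamma_k$ and $s_k$ at $\alpha=\alpha_\star$ and $H=1$, and write $\gamma=\gamma_\ell$ and $x_k=1-s_k^2$.

The left sides of (3) and (4) are continuous and nondecreasing in the angle. In the settings of the theorem, Assumption 1 holds at angle $0$ and fails at $\pi/6$. If $\mu=0$, its weakest form is (3) with $J=K$, so

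$$\sum_{k\ge\ell}x_k=n\sin^2\alpha. \tag{11}$$

If $m\ge K$, then (3) implies (4) by Cauchy–Schwarz, so $s^\top\Gamma_\mu^{-1}s=1$.

**Step 1: A template for (a).** Steps 2 and 3 construct directions $u_k$ and an $n$-dimensional subspace $V$ with $\operatorname{dist}(u_k,V)=s_k$ for all $k$. Let $P$ project onto $V$. Given these, we define clients $0,1,\dots,K$.

- For $1\le j\le n$, let $\phi_j=Pu_j/\cos\alpha$.
- Let $\phi_0=2\cos\alpha\,u_1-\phi_1$, the reflection of $\phi_1$ in $u_1$.
- For $k\ge\ell$ with $x_k>0$, let $\phi_k=\cos\gamma_k\,Pu_k/\sqrt{x_k}+\sin\gamma_k\,(I-P)u_k/s_k$.
- For $k\ge\ell$ with $x_k=0$, let $\phi_k=\cos\alpha\,u_k+\sin\alpha\,\phi_1$.

Client $k\ge1$ belongs to cluster $k$ and has weight $\bar\omega_k$. Client $0$ belongs to cluster 1 and has weight $\bar\omega_1$. Each $\phi_i$ makes angle $\alpha$ with its cluster direction. Taking $c_k=u_k$ and $g_i=\cos\alpha\,\phi_i$ gives $r/\kappa=\sin\alpha$.

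Break ties in the order $1,\dots,n,0$, followed by all other clients. Greedy MAP first picks client 1. Over any set $A$ with $1\in A\subseteq[n]$, client 0 has gain $\tau^2$.

**Step 2: The case $\mu=0$, $m\le K$.** By (11), $x_\ell=\max_{k\ge\ell}x_k>0$, so $\alpha+\gamma<\pi/2$. Also $\gamma\ge2\alpha$. Put $\beta=\sin^2\alpha$ and $q=\lceil x_\ell/\beta\rceil$. Since $\cos^2\gamma-\cos^2(\alpha+\gamma)=\sin\alpha\sin(\alpha+2\gamma)\ge\beta$, we have

$$q\beta\le x_\ell+\beta\le\cos^2\gamma,\qquad 1-q\beta\ge\sin^22\alpha\ge\tan^2\alpha. \tag{12}$$

Let $p=K-n$. By (11), $n\le pq$. Split $[n]$ into blocks $I_1,\dots,I_p$, filling each to size $q$ before starting the next. Some blocks may be empty. Put $\beta_b=|I_b|\beta$. The vector $(\beta_b)$ majorizes every vector in $[0,q\beta]^p$ with the same sum, and in particular $(x_k)_{k\ge\ell}$.

Take an orthonormal basis $u_1,\dots,u_n,y_1,\dots,y_p$ of $\mathbb R^K$. Let $V$ be the orthogonal complement of the orthonormal vectors

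$$\nu_b=\sin\alpha\sum_{j\in I_b}u_j+\sqrt{1-\beta_b}\;y_b,\qquad b=1,\dots,p .$$

Then $\operatorname{dist}(u_j,V)=\sin\alpha$ for $j\le n$. The vectors $Py_b$ are orthogonal, with $\|Py_b\|^2=\beta_b$. Horn's theorem gives orthonormal vectors $u_k=\sum_bO_{kb}y_b$, $k\ge\ell$, with $\|Pu_k\|^2=x_k$. So the template applies.

Fix $A$ with $1\in A\subseteq[n]$, and fix $k\ge\ell$. We show that the gain of $k$ is at most the gain of some client in $\{0\}\cup([n]\setminus A)$.

If $x_k=0$, the gain of $k$ is $\bar\omega_k\cos^2\alpha\le\bar\omega_k\sin^2\gamma_k\le\tau^2$.

Suppose $x_k>0$. For nonempty blocks let $t_b=\operatorname{dist}(Py_b,V_A)^2/\beta_b$, and let $t$ be the largest $t_b$. The space $V_A$ is an orthogonal sum over the blocks, so

$$\operatorname{dist}(Pu_k,V_A)^2=\sum_{b:\,I_b\neq\emptyset}O_{kb}^2\beta_bt_b\le t\,x_k .$$

Since $\bar\omega_k\sin^2\gamma_k=\tau^2$ and $\gamma_k\ge\gamma$, the gain of $k$ is at most

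$$\bar\omega_k(\sin^2\gamma_k+t\cos^2\gamma_k)\le\tau^2(1+t\cot^2\gamma). \tag{13}$$

If $t=0$, this is the gain of client 0. Otherwise choose $b$ with $t_b=t$. Because $P\nu_b=0$, the vector $Py_b$ lies in $V_{I_b}$. Hence there is some $j\in I_b\setminus A$. For every $i\in A\cap I_b$,

$$\langle\phi_j,\phi_i\rangle=-\tan^2\alpha,\qquad\langle Py_b,\phi_i\rangle=-\tan\alpha\sqrt{1-\beta_b}.$$

Both inner products vanish for $i\in A\setminus I_b$. The projections of $\phi_j$ and $Py_b$ onto $V_A$ are therefore proportional. By (12),

$$\|P_{V_A}\phi_j\|^2=\frac{\tan^2\alpha}{1-\beta_b}\,\beta_b(1-t)\le(1-t)\cos^2\gamma .$$

The gain of $j$ is thus at least $\bar\omega_\ell(\sin^2\gamma+t\cos^2\gamma)$, which equals the right side of (13).

It follows that greedy MAP picks only from $[n]$ until it picks client 0. This happens within $n+1=m$ steps, so cluster 1 is repeated.

**Step 3: The case $m\ge K$.** Let $u_1,\dots,u_K\in\mathbb R^K$ have Gram matrix $\Gamma_\mu$, and define $\nu$ by $\langle\nu,u_k\rangle=s_k$. Then $\|\nu\|^2=s^\top\Gamma_\mu^{-1}s=1$. Apply the template with $V=\nu^\perp$.

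If $s_K=1$, then $\nu=u_K$ and $\sin\alpha=-\mu$, which is impossible. So $\alpha+\gamma<\pi/2$. For distinct $i,j\in[n]$,

$$\langle\phi_j,\phi_i\rangle=-\frac{\mu+\sin^2\alpha}{\cos^2\alpha},\qquad\langle\phi_K,\phi_i\rangle=-\frac{\cos\gamma\,(\mu+\sin\alpha\sin(\alpha+\gamma))}{\cos\alpha\cos(\alpha+\gamma)}.$$

The second is at least as large in magnitude, because $\cos\gamma\cos\alpha\ge\cos(\alpha+\gamma)$ and $\sin(\alpha+\gamma)\ge\sin\alpha$.

Let $1\in A\subsetneq[n]$ and $j\in[n]\setminus A$. The projections of $\phi_j$ and $\phi_K$ onto $V_A$ are proportional, and the latter is at least as long. Hence the gain of $j$ is at least that of $K$, which is at least $\bar\omega_K\sin^2\gamma=\tau^2$. So greedy MAP first picks all of $[n]$, each with positive gain, and these clients span $V$. Clients 0 and $K$ then tie at $\tau^2$, and client 0 is picked. The gain of $K$ is now zero.

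If $m>K$, add $m-K$ clients to cluster 1, with weight $\tau^2/2$ and gradients $\cos\alpha(\cos\alpha\,u_1+\sin\alpha\,e_i')$. Here the $e_i'$ are new orthonormal directions. These clients do not affect the first $K$ picks, and they have positive gain afterwards. Cluster $K$ is never met.

**Step 4: Violating (5).** Let $m\le K$. Add clients to cluster 2 with gradient $c_2$ and weight $\tau^2/2$ until $N$ is large. Multiply $c_1$, $g_0$ and $g_1$ by $\Lambda$. The angular radius and the cluster weights are unchanged, and clients 0 and 1 are still selected. As $\Lambda\to\infty$,

$$\frac{\|\bar g_S-\bar g_N\|}\Lambda\to2\cos^2\alpha\Big(\frac1m-\frac1N\Big),\qquad\frac{B(\mathbf 1_{z(S)})}\Lambda\to\Big|\frac1m-\frac2N\Big|+\frac{\sin\alpha}m .$$

Since $3\alpha\le\alpha+\gamma<\pi/2$, we have $2\cos^2\alpha>1+\sin\alpha$. The first limit is therefore larger when $N$ is large. This completes (a).

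**Step 5: Part (b).** Let $J$ be the largest index with $\bar\omega_J\ge\bar\omega_1\sin^24\alpha$, increased to $m-1$ if it is smaller. For $m\le k\le J$,

$$\sin\gamma_k\le\frac1{2\cos2\alpha}\le\frac1{2\cos(\pi/8)}<\sin\frac{3\pi}{16}.$$

So $\alpha+\gamma_k\le\pi/4$ and $x_k\ge1/2$. If $J\ge m$, then (11) gives $\frac{J-m+1}{J-1}\le2\sin^2\alpha\le\sin^22\alpha$.

Take orthonormal $u_k$, with one client of weight $\bar\omega_k$ in each cluster $k\ge2$. If $J\ge m$, Horn's theorem gives an $(m-2)$-dimensional subspace of $\operatorname{span}(u_2,\dots,u_J)$ at squared distance $\frac{J-m+1}{J-1}$ from each of $u_2,\dots,u_J$. Use the projections onto it as the gradients of these clusters. If $J=m-1$, use $u_2,\dots,u_J$ themselves. For $k>J$, use $u_k$. Cluster 1 has two clients of weight $\bar\omega_1$ with directions $\cos2\alpha\,u_1\pm\sin2\alpha\,e'$, where $e'$ is a new orthogonal unit vector.

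The maximum volume is positive. A distinct $m$-set of positive volume must contain a client from some cluster $k>J$. Its gain over the other members is at most $\bar\omega_k<\bar\omega_1\sin^24\alpha$. An unused client of cluster 1 has gain at least $\bar\omega_1\sin^24\alpha$ over them. Exchanging the two increases the volume, so no exact MAP set is distinct.

**Step 6: Part (c).** Take orthonormal $u_k$. As in Step 5, choose an $(m-2)$-dimensional subspace of $\operatorname{span}(u_2,\dots,u_K)$ at distance $r=\sqrt{(K-m+1)/(K-1)}$ from each of these vectors. For $k\ge2$, let $c_k=u_k$ and give every client of cluster $k$ the projection of $u_k$. Use enough clients that $N\ge2m$. Cluster 1 has $c_1=\Lambda u_1$, with $\Lambda\ge1$, and two gradients $c_1\pm re'$.

The gradients span an $m$-dimensional space, and both rules return a basis of it. So both clients of cluster 1 are selected. The bias is $\Lambda(2/m-2/N)+O(1)$, while the right side of (2) is $\Lambda(1/m-2/N)+O(1)$. Hence (2) fails for large $\Lambda$.

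Put $p=K-m+1$. From (7), $\cos^23\alpha\ge1-9\sin^2\alpha$ and $n\ge2$, we get $\sin^2\alpha_\star\ge p/(n+9p)\ge r^2/9$.

**Step 7: Part (d).** Now let $\alpha$ be any acute angle with $\sin\alpha>1/m$. Take two regular simplices centered at the origin, each with $m/2$ unit vertices $y_i$. Place them in subspaces orthogonal to each other and to orthonormal vectors $u_1,u_2$. Let $\epsilon_i=1$ on the first simplex and $\epsilon_i=-1$ on the second. Choose $t\in(0,\pi/2)$ with $m\sin\alpha\cos t>1$. Cluster 1 consists of

$$\phi_i=\cos\alpha\,u_1+\sin\alpha\,(\epsilon_i\cos t\,u_2+\sin t\,y_i),\qquad i=1,\dots,m,$$

and cluster 2 consists of $u_2$ alone.

The span of the $\phi_i$ contains $u_1$, $u_2$ and all $y_i$, so the $\phi_i$ are independent. Also $u_2=\sum_i\epsilon_i\phi_i/(m\sin\alpha\cos t)$. Replacing any $\phi_i$ by $u_2$ therefore decreases the volume, and exact MAP misses cluster 2. ∎

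## D Proof of Theorem 3

Fix a round and drop the index $t$. Let $a_k$ count the selected clients in cluster $k$, and put

$$x_k=\|c_k\|,\qquad X=\sum_kx_k^2,\qquad D=\sum_ka_kx_k^2,\qquad h=\sum_kc_k=K\nabla F(w).$$

In both cases $(K-1)\mu\le1$ and $\delta\le1$. The Gram matrix of the $u_k$ thus has norm at most 2. This gives $\|h\|^2\le2X$ and the stated bound on $\|\nabla f\|^2$. The bound on $\|\nabla f_i\|^2$ follows from $\|g_i\|\le2x_{z_i}$. By Cauchy–Schwarz,

$$\Big\|\sum_{i\in S}g_i-\sum_ka_kc_k\Big\|\le\delta\sum_ka_kx_k\le\delta\sqrt{mD}. \tag{14}$$

Steps 1 and 2 prove the descent property

$$\Big\langle\sum_{i\in S}g_i,h\Big\rangle\ge\chi D,\qquad X\le\frac MmD. \tag{15}$$

**Step 1: Case (i).** The partition is fixed, so Theorem 1, applied to the current kernel, gives $a_k\ge1$ for all $k$. Hence $X\le D$.

Let $b_k=2a_k-1\ge a_k$ and $D'=\sum_kb_kx_k^2\ge D$. Since $\sum_kb_k=2m-K$ and $K(2m-K)\le m^2$,

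$$\Big\langle\sum_kb_kc_k,h\Big\rangle\ge(1+\mu)D'-\mu\Big(\sum_kb_kx_k\Big)\Big(\sum_kx_k\Big)\ge\Big(1+\mu-\mu\sqrt{K(2m-K)}\Big)D'\ge\lambda D .$$

Equivalently, $\langle\sum_ka_kc_k,h\rangle\ge(\|h\|^2+\lambda D)/2$. By (14), passing to $\sum_{i\in S}g_i$ loses at most

$$\delta\sqrt{mD}\,\|h\|\le\delta\sqrt{m/\lambda}\,\big(\|h\|^2+\lambda D\big)/2 .$$

What remains is at least $(1-\delta\sqrt{m/\lambda})\lambda D/2=\chi D$.

**Step 2: Case (ii).** A common factor in the weights does not affect selection, so we may take $v_i=g_i$. Let $y$ be the largest $x_k$ over the clusters that $S$ does not meet.

A matrix whose columns are vectors $g_i/x_{z_i}$ from distinct clusters has smallest singular value at least $\sqrt{1-K\mu}-\delta\sqrt K>4/5$. So, as long as no cluster has been repeated, the next greedy pick is at distance at least $4y/5$ from the current span.

If no cluster is ever repeated, every selected cluster has $(1+\delta)x_k\ge4y/5$, and hence $x_k^2\ge y^2/2$. Then $D\ge my^2/2$ and $X\le D+(K-m)y^2\le2KD/m$.

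Otherwise, the first repeated pick, say from cluster $k$, is within $2\delta x_k$ of the current span. So $x_k\ge3\sqrt K\,y$ and $X\le D+Ky^2\le2D\le2KD/m$.

In either case, (14) gives

$$\Big\langle\sum_{i\in S}g_i,h\Big\rangle\ge D-\mu\sqrt{mD}\sqrt{KX}-\delta\sqrt{mD}\sqrt{2X}\ge\big(1-\sqrt2K\mu-2\delta\sqrt K\big)D\ge\frac D2 .$$

**Step 3: Client drift.** Let $\mathbb E_t$ condition on the history up to the choice of $S$, and let $w_i^e$ be the local iterates. Write the server direction as $\bar g_S+\zeta+\xi$, where

$$\zeta=\frac1{mE}\sum_{i\in S}\sum_{e=0}^{E-1}\big(\nabla f_i(w_i^e)-g_i\big)$$

and $\xi$ is the averaged gradient noise. By Assumption 3, $\mathbb E_t\xi=0$ and $\mathbb E_t\|\xi\|^2\le\sigma^2/(mE)$. Also $\|\bar g_S\|^2\le\frac1m\sum_{i\in S}\|g_i\|^2\le4D/m$.

Let $\Delta_i=\max_{e<E}\mathbb E_t\|w_i^e-w\|^2$, which is finite. Splitting each local stochastic gradient into $g_i$, the change in the gradient, and noise gives

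$$\Delta_i\le3\eta_c^2\big[(E-1)^2\|g_i\|^2+(E-1)^2L^2\Delta_i+(E-1)\sigma^2\big].$$

Put $\beta=L\eta_c(E-1)$ and $v=6L^2\eta_c^2(E-1)\sigma^2$. Since $\beta^2\le1/6$, we obtain $L^2\Delta_i\le6\beta^2\|g_i\|^2+v$. By smoothness and Jensen's inequality,

$$Z:=\mathbb E_t\|\zeta\|^2\le\frac{24\beta^2D}m+v. \tag{16}$$

**Step 4: Descent.** Smoothness of $F$ and (15) give

$$\mathbb E_tF(w^{(t+1)})\le F(w)-\frac{\eta\chi D}{mK}+\frac\eta K\|h\|\sqrt Z+\frac{3L\eta^2}2\Big(\frac{4D}m+Z+\frac{\sigma^2}{mE}\Big).$$

By (15) and Young's inequality,

$$\|h\|\sqrt Z\le\sqrt{2MDZ/m}\le\frac{\chi D}{2m}+\frac{MZ}\chi .$$

The condition on $\eta$ gives $6L\eta\le\chi/(8K)$ and $3L\eta/2\le1\le M/(\chi K)$. Therefore

$$\mathbb E_tF(w^{(t+1)})\le F(w)-\frac{3\eta\chi D}{8mK}+\frac{2\eta MZ}{\chi K}+\frac{3L\eta^2\sigma^2}{2mE}.$$

Substitute (16). The condition on $\eta_c$ gives $48M\beta^2/\chi\le\chi/8$, and (15) gives $D/m\ge X/M$. Hence

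$$\mathbb E_tF(w^{(t+1)})\le F(w^{(t)})-\frac{\eta\chi}{4KM}X_t+\frac{2\eta Mv}{\chi K}+\frac{3L\eta^2\sigma^2}{2mE}.$$

Taking expectations, summing over $t=0,\dots,T-1$, and dividing by $T\eta\chi/(4KM)$ yields (8). ∎
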